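\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\win}{\mathsf{win}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\ext}{\mathsf{ext}}
\newcommand{\rt}{\mathsf{root}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Pass--Memory Trade-offs for Solving Unbalanced Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider parity games with $n$ nodes and priorities in $\{1,\ldots,p\}$ in which one player owns only $k\ll n$ nodes. We ask how much memory is needed to find the winners of these $k$ nodes if the rest of the game can only be scanned $r$ times, one connected component at a time. For bipartite games with $p\ge k$ the answer is $(2r)^{\Theta(k/r)}$ bits, up to factors polynomial in $k$, $r$, $p$ and $\log n$. For general games with $k\ge 8$ and $p\ge k^2$ it is $p^{\Theta(k/r)}$ bits, up to factors polynomial in $k$, $r$, $\log p$ and $\log n$.

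Our algorithms are deterministic, but their run time is exponential in $k$. The lower bounds are unconditional and hold for randomized algorithms, once $n$ is large enough in terms of $k$ and $p$. For $r=1$ they match the kernel sizes of Mnich, R\"oglin, and R\"osner (Discrete Optimization 2018) up to constant factors in the exponent.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a parity game, an \emph{even} and an \emph{odd} player push a token forever along the edges of a directed graph $G=(V_0\uplus V_1,E)$ without sinks. The even player chooses the next edge at the nodes of $V_0$, and the odd player chooses it at the nodes of $V_1$. Each node has a priority in $\{1,\ldots,p\}$, and the parity of the largest priority that is seen infinitely often names the winner.

Mnich, R\"oglin, and R\"osner~\cite{MRR} studied \emph{unbalanced} games, where one player, say the odd one, owns only $k$ of the $n$ nodes. They showed that most of the large side is redundant. Bipartite games, in which every edge joins $V_0$ and $V_1$, have a kernel with $k+2^k\min\{k,p\}$ nodes, and general games have one with $(p+1)^k+(p+1)k$ nodes.

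Since then, Calude et al.~\cite{Calude} have solved parity games in quasi-polynomial time, and in 2026 work of OpenAI led to polynomial-time algorithms; see Comin~\cite{Comin} for an account and explicit bounds. In the usual sense, therefore, parity games now have kernels of constant size. However, the idea behind the kernels of~\cite{MRR} has a feature that this conclusion lacks. It keeps one representative of each way in which a part of the large side can behave, and so it needs just one look at each part. This raises two questions. Is the exponential size necessary for one look? And how much less has to be kept if one may look $r$ times?

To make this precise, call a weakly connected component of $G[V_0]$, together with its priorities and all incident edges, a \emph{piece} of $G$. In a bipartite game a piece is a single node of $V_0$ with its edges. An \emph{$r$-pass algorithm} is given $p$, a bound $n$ on the number of nodes, and $G[V_1]$ with its priorities. It then scans the pieces $r$ times, in an order that it does not control. The current piece is available as read-only input, all other memory is counted, and time is not restricted. The algorithm \emph{solves} $G$ if it outputs the winner of every node of $V_1$. A randomized algorithm may err with probability $1/3$.

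\subsection{Our Contributions}

We determine the trade-off between passes and memory up to constant factors in the exponent, provided that there are enough priorities. Our first result concerns bipartite games.

\begin{theorem}
\label{thm:bip}
Let $r\ge1$.
\begin{enumerate}
\item[(a)] A deterministic $r$-pass algorithm solves bipartite parity games with $(2r)^{k/r}\cdot p\cdot\poly(k,r,\log(np))$ bits of memory.
\item[(b)] If $k\ge 24r+15$ and $p\ge 4r+3$, then every randomized $r$-pass algorithm for bipartite parity games needs
\[
\Omega\left((8r+5)^{\lfloor k/(24r+15)\rfloor}/r^2\right)
\]
bits of memory, even on games with $2^{O(k)}$ nodes.
\end{enumerate}
\end{theorem}

If $k<24r+15$, then $(2r)^{k/r}$ is polynomial in $r$. So for $p\ge k$ and all $r$ the answer is $(2r)^{\Theta(k/r)}$, up to factors polynomial in $k$, $r$, $p$ and $\log n$. One might have expected $2^{\Theta(k/r)}$, roughly the $r$-th root of the kernel size. That much memory does suffice when the odd player has a reachability objective (Sect.~\ref{sec:algorithm}), but the parity condition makes the base grow with the number of passes.

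\begin{corollary}
\label{cor:bip}
With memory polynomial in $k$, $p$ and $\log n$, bipartite parity games can be solved in $k$ passes, but not in $o(k)$ passes.
\end{corollary}

Our second result shows that in general games the number of priorities is the base of the exponential.

\begin{theorem}
\label{thm:gen}
Let $r\ge1$.
\begin{enumerate}
\item[(a)] A deterministic $r$-pass algorithm solves parity games with $(2kp)^{k/r}\cdot\poly(k,r,\log(np))$ bits of memory.
\item[(b)] If $k\ge8$ and $p\ge k^2$, then every randomized $r$-pass algorithm for parity games needs $\Omega(p^{k/(192r)}/r^2)$ bits of memory, even on games with $p^{O(1+k/r)}$ nodes whose pieces have at most $k+1$ nodes.
\end{enumerate}
\end{theorem}

Thus the gap between the bipartite and the general kernel of~\cite{MRR} reflects a real difference between the two classes. For large $p$, this difference persists until the number of passes is linear in $k$. We also obtain the optimal number of passes in terms of $n$.

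\begin{corollary}
\label{cor:gen}
There is a constant $C$ such that the following holds whenever $k\ge 8$ and $(k\log n)^C\le s\le n^{1/C}$. The number of passes needed to solve parity games with at most $n$ nodes and priorities at most $n$, using $s$ bits of memory, is $\Theta(k\log n/\log s)$.
\end{corollary}

Our algorithms enumerate families of size exponential in $k$, and we make no attempt to optimize their run time. We leave open whether the factor $p$ in Theorem~\ref{thm:bip}(a) can be removed, and what the trade-off is for fewer priorities than our lower bounds require.

\subsection{Detailed Comparison with Previous Work}

Mnich et al.~\cite{MRR} do not consider passes or lower bounds. Our normal form in Lemma~\ref{lem:tooptions} is a variant of their reduction for general games. Kernels that are computed in a few passes were introduced by Fafianie and Kratsch~\cite{FK} for other problems. We are not aware of earlier trade-offs between passes and memory for unbalanced parity games.

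The closest results concern linear programs with $d$ variables and $n$ constraints. Building on Clarkson's method~\cite{Clarkson}, Assadi, Karpov, and Zhang~\cite{AKZ} solve them by a randomized algorithm with $O(dt)$ passes and $n^{1/t}\poly(d,\log n)$ memory, for any integer $t\ge1$. Their algorithm extends to a class of LP-type problems, and parity games are of LP-type~\cite{Halman}. In dimension $k$, such a bound gives memory $n^{O(k/r)}$, and only for $r=\Omega(k)$. Even a kernel can have $n=2^{\Omega(k)}$ nodes, and then the exponent is quadratic in $k$. Our exponents are linear in $k$ and cover every $r$, although their algorithm has the advantage of running in polynomial time. Their lower bound of $\Omega(n^{1/(2r)})$ is for dimension two and does not grow with the dimension. Corollary~\ref{cor:gen} shows that for parity games the factor $k$ in the number of passes is necessary.

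We use several known ideas. Our algorithm combines the halving method~\cite{Littlestone}, Clarkson's use of a small basis, and a threshold rule from streaming set cover~\cite{CW}. Its candidates come from progress measures~\cite{EJ,Jur} and their tree representation~\cite{JL}; Gimbert and Horn~\cite{GH} similarly describe strategies by an order on a few nodes. Both lower bounds are reductions from pointer chasing~\cite{NW,Yehudayoff,MYZ}. One uses a code for write-once memory in the sense of Rivest and Shamir~\cite{RS}. The other encodes a sequence of choices as the crossing point of two monotone functions, in the spirit of lower bounds for selection~\cite{GM} and for planar linear programs~\cite{AKZ}. What is new in the reductions is the way in which priorities chain many such steps together on few nodes.

\section{Fundamental Properties of Unbalanced Parity Games}
\label{sec:properties}

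We write $[t]=\{1,\ldots,t\}$ and $U=V_1$, and all logarithms are binary. The even player (she) is player~$0$, and the odd player (he) is player~$1$. Order the priorities by their value to player~$1$:
\[
\cdots\prec 4\prec 2\prec 1\prec 3\prec\cdots\enspace.
\]
If he wins a sequence of priorities and some of its terms are increased in this order, then he also wins the new sequence.

It is convenient to work with games that are played on $U$ alone. A \emph{move} is a pair $(w,q)\in U\times[p]$. An \emph{option} at $u\in U$ is a pair $(u,M)$, where $M$ is a non-empty set of moves with at most one move to each node. A set $O$ of options defines the following game. At node $u$, player~$1$ picks an option $(u,M)\in O$, and he loses if there is none. Player~$0$ picks $(w,q)\in M$, the priority $q$ is seen, and the play continues at $w$. Let $\win_i(O)\subseteq U$ be the set of nodes from which player~$i$ wins. Clearly $R\subseteq O$ implies $\win_1(R)\subseteq\win_1(O)$. An option of the form $(u,S\times\{q\})$ is \emph{uniform}, and we write it as $(u,S,q)$.

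We recall two standard facts. They apply because $O$ can be viewed as a parity game with a node for every element of $U$, every option and every move, in which only the moves have a non-zero priority. The first is positional determinacy.

\begin{lemma}[\cite{EJ}]
\label{lem:positional}
The sets $\win_0(O)$ and $\win_1(O)$ partition $U$. There is a set $\Sigma\subseteq O$ with at most one option at each node such that $\win_1(\Sigma)=\win_1(O)$.
\end{lemma}

A \emph{signature} is a vector of non-negative integers indexed by the odd numbers in $[p]$. Signatures are compared lexicographically, starting at the largest index. Let $a|_q$ be the restriction of a signature $a$ to the indices that are at least $q$. Suppose that $\mu$ assigns a signature to each node of $\win_0(O)$. A move $(w,q)$ is \emph{progressive} at $u\in\win_0(O)$ if $w\in\win_0(O)$ and $\mu(w)|_q\le\mu(u)|_q$, with strict inequality when $q$ is odd.

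\begin{lemma}[\cite{EJ,Jur}]
\label{lem:signature}
There is an assignment $\mu$ such that every option of $O$ at a node $u\in\win_0(O)$ contains a move that is progressive at $u$. Player~$0$ wins every play in which all moves are progressive.
\end{lemma}

The next two lemmas translate between pieces and options.

\begin{lemma}
\label{lem:tooptions}
For every parity game $G$ there is a set $O$ of options that has the same winners on $U$, such that one pass over $G$ yields one pass over $O$, possibly with repetitions, using $\poly(k,\log(np))$ bits of memory. If $G$ is bipartite, then all options are uniform.
\end{lemma}

\begin{proof}
Consider an edge $(u,v)$ with $u\in U$. We \emph{discard} it if $v\in V_0$ and, inside $G[V_0]$, the node $v$ can reach a cycle whose largest priority is even. Otherwise, a \emph{passage} is a walk that starts with $(u,v)$, ends in $U$, and has all its inner nodes in $V_0$. Its priority is the largest priority of its nodes, not counting the last one. We output the option $(u,M)$ in which $M$ contains, for each node $w$ at which a passage ends, the move $(w,q)$ with the $\prec$-least priority $q$ of such a passage. If there is no passage, we output $(u,\{u\},1)$.

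If $v\in U$, this option is known in advance. Otherwise it is determined by reachability tests in the piece of $v$, which need $\poly(\log(np))$ bits~\cite{Savitch}. In a bipartite game all passages through $(u,v)$ have the same priority, so the option is uniform.

Suppose that player~$1$ wins from a node in $O$. In $G$ he chooses the edges that gave rise to his options. If player~$0$ stays in $V_0$ forever, she loses, because the last such edge was not discarded. Otherwise each of her passages corresponds to a move whose priority is equal or $\prec$-smaller, and she loses again.

Suppose that player~$0$ wins from a node in $O$. In $G$ she follows the passages that realize her moves, and she answers a discarded edge by going to an even cycle and staying on it. She never meets an edge that is neither discarded nor the start of a passage, since the tail of such an edge lies in $\win_1(O)$. Hence she wins in $G$.
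\end{proof}

\begin{lemma}
\label{lem:topieces}
Let $p\ge2$. For every set $O$ of options there is a parity game with priorities in $[p]$ and the same winners on $U$. It consists of $k$ fixed pieces and, for each option, one piece with at most $k+1$ nodes that depends only on this option. If all options are uniform, then the game is bipartite.
\end{lemma}

\begin{proof}
To avoid sinks, add the option $(u,\{u\},2)$ at every node $u$. This changes no winner, since a positional winning strategy of player~$1$ cannot use it. Give priority $1$ to the nodes of $U$. A uniform option $(u,S,q)$ becomes a node of $V_0$ with priority $q$, in-neighbor $u$ and out-neighbors $S$. Any other option $(u,M)$ becomes a node of $V_0$ with priority $1$ and in-neighbor $u$. For each $(w,q)\in M$, this node gets a new out-neighbor in $V_0$ that has priority $q$ and leads to $w$.
\end{proof}

There are at most $k(p+1)^k$ options, and at most $kp2^k$ of them are uniform. A one-pass algorithm can simply record which ones occur. This is the kind of counting on which the kernels of~\cite{MRR} rest.

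\section{Overview of the Algorithms and Lower Bounds}
\label{sec:overview}

Our algorithm stores a few options and considers all candidate proofs that player~$0$ wins against them. If in fact player~$1$ wins, then by Lemma~\ref{lem:positional} some $k$ options refute all candidates. We show that one pass then suffices to divide the number of candidates by $T$, at a memory cost proportional to $T$. With $r$ passes, the memory is therefore governed by the $r$-th root of the number of candidates.

For general games there are at most $(2kp)^k$ candidates. For bipartite games we use incomplete ones. Such a candidate only splits $U$ into $r$ ordered parts and leaves open what player~$0$ does within a part. There are at most $r^k$ of them, and the missing information costs a factor of about $2^{k/r}$. This explains the bound $(2r)^{k/r}$.

For the lower bounds we build games in which player~$1$ has to exhibit a chain of $2r+1$ pointers. In the general construction, four nodes determine $\Omega(\log p)$ bits of the chain and pass them on as priorities. In the bipartite construction, a pointer is passed on as a set of nodes. Giving each pointer its own $O(k/r)$ nodes would only yield $2^{O(k/r)}$ values. We therefore write each pointer by marking $\Theta(k/r)$ further nodes of a common pool, which yields $r^{\Theta(k/r)}$ values. The danger is that player~$1$ uses nodes marked at a late step to lie about an early one, and the priorities serve to prevent this.

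\section{Finding Small Families of Tests}
\label{sec:tests}

A \emph{test} $\varphi$ of \emph{width} $K$ assigns to each option $o$ a label $\varphi(o)$ from a set of at most $K$ labels. It also assigns to each set $\Lambda$ of labels a set $W_\varphi(\Lambda)\subseteq U$, such that $\Lambda\subseteq\Lambda'$ implies $W_\varphi(\Lambda')\subseteq W_\varphi(\Lambda)$. Write $\varphi(O)=\{\varphi(o)\mid o\in O\}$. The test \emph{certifies $z$ in $O$} if $z\in W_\varphi(\varphi(O))$. A family $\Phi$ of tests is \emph{exact} for a class of options if, for every set $O$ of options from this class and every $z\in U$,
\[
z\in\win_0(O)\quad\Longleftrightarrow\quad\text{some $\varphi\in\Phi$ certifies $z$ in $O$}\enspace.
\]

\subsection{General Parity Games}

\begin{lemma}
\label{lem:testsgen}
There is a family of at most $(2kp)^k$ tests of width $2$ that is exact for all options.
\end{lemma}

\begin{proof}
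A test is given by a list $w_1,\ldots,w_j$ of $j\in\{0,\ldots,k\}$ distinct nodes and by thresholds $t_1,\ldots,t_{j-1}\in\{0,\ldots,p\}$. There are at most $(k+1)!\,(p+1)^{k-1}\le(2kp)^k$ choices. Let $t(a,b)$ be the largest $t_i$ with $\min\{a,b\}\le i<\max\{a,b\}$, and let $t(a,a)=0$. The move $(w_b,q)$ is \emph{approved} at $w_a$ if
\begin{itemize}
\item $q$ is even, and $b\le a$ or $t(a,b)<q$; or
\item $q$ is odd, $b<a$, and $t(a,b)\ge q$.
\end{itemize}
An option gets label $1$ if it is at a listed node and contains no approved move. All other options get label $0$. The set $W_\varphi(\Lambda)$ is empty if $1\in\Lambda$, and it consists of the listed nodes otherwise.

If the test certifies $z$ in $O$, then player~$0$ can use only approved moves from $z$ on. Suppose that the largest priority $q$ seen infinitely often in such a play is odd. Cut the list into blocks between all $w_i$ and $w_{i+1}$ with $t_i\ge q$. An approved move of priority at most $q$ never leads to a later block, and one of priority $q$ leads to an earlier block. This cannot happen infinitely often, and so $z\in\win_0(O)$.

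Conversely, take $\mu$ from Lemma~\ref{lem:signature} and list $\win_0(O)$ by non-decreasing signature. Let $t_i$ be the largest index at which $\mu(w_i)$ and $\mu(w_{i+1})$ differ, or $0$ if they are equal. Since the list is sorted, $\mu(w_a)|_q=\mu(w_b)|_q$ holds if and only if $t(a,b)<q$. Hence the approved moves are exactly the progressive ones, and this test certifies all of $\win_0(O)$.
\end{proof}

\subsection{Bipartite Parity Games}

\begin{lemma}
\label{lem:testsbip}
For every $r\ge1$ there is a family of at most $r^k$ tests of width $krp\,2^{\lceil k/r\rceil}$ that is exact for uniform options.
\end{lemma}

\begin{proof}
A test is given by an ordered partition $(U_1,\ldots,U_r)$ of $U$ into possibly empty parts of size at most $\lceil k/r\rceil$. The label of $(u,S,q)$ is the option $(u,S\cap U_i,q)$, where $U_i$ is the first part that meets $S$. We set $W_\varphi(\Lambda)=\win_0(\Lambda)$. The bounds on the number of tests and labels are immediate. Replacing options by their labels only takes moves away from player~$0$, so $\win_0(\varphi(O))\subseteq\win_0(O)$.

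Conversely, take $\mu$ from Lemma~\ref{lem:signature}. List $\win_0(O)$ by non-decreasing signature, append the other nodes, and cut the list into $r$ consecutive parts of size at most $\lceil k/r\rceil$. Let $(u,S,q)\in O$ with $u\in\win_0(O)$. This option has a progressive move $(w',q)$. The first node $w$ of $S$ in the list lies in $\win_0(O)$ and satisfies $\mu(w)\le\mu(w')$. Therefore $(w,q)$ is progressive as well, and it belongs to the label of the option. Player~$0$ can thus use only progressive moves in $\varphi(O)$, and this test certifies all of $\win_0(O)$.
\end{proof}

\section{A Multi-Pass Algorithm for Solving Parity Games}
\label{sec:algorithm}

Fix an exact family $\Phi$ of tests of width $K$. The following algorithm finds the winner of a single node.

\begin{algorithm}[H]
\caption{$\textbf{scan-win}(O,z,r)$}
\begin{algorithmic}[1]
\Require A stream $O$ of options from a class for which $\Phi$ is exact, a node $z\in U$, and $r\ge1$.
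\Ensure The player who wins from $z$.
\State $R\leftarrow\emptyset$; $T\leftarrow\lfloor|\Phi|^{1/r}\rfloor+1$
\For{each of the $r$ passes}
  \State $\Psi\leftarrow\{\varphi\in\Phi\mid\varphi\text{ certifies $z$ in $R$}\}$
  \For{each option $o$ of the stream}
    \If{more than $|\Psi|/(kT)$ tests $\varphi\in\Psi$ satisfy $\varphi(o)\notin\varphi(R)$}
      \State $R\leftarrow R\cup\{o\}$
    \EndIf
  \EndFor
\EndFor
\State \Return $0$ if some $\varphi\in\Phi$ certifies $z$ in $R$, and $1$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:algorithm}
Algorithm $\mathbf{scan\text{-}win}$ is correct, and at all times $|R|\le 2rkK|\Phi|^{1/r}$.
\end{lemma}

\begin{proof}
Fix a pass and its set $\Psi$. If $\Psi$ is empty, no option is added. Otherwise, each added option increases $\sum_{\varphi\in\Psi}|\varphi(R)|$ by more than $|\Psi|/(kT)$, and this sum is at most $K|\Psi|$. So the pass adds at most $kKT$ options. The bound on $|R|$ follows from $T\le2|\Phi|^{1/r}$.

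If $z\in\win_0(O)$, then $z\in\win_0(R)$, and the algorithm returns $0$ because $\Phi$ is exact.

Now let $z\in\win_1(O)$, and take $\Sigma$ from Lemma~\ref{lem:positional}. At the end of a pass, every option $o\in O$ satisfies $\varphi(o)\in\varphi(R)$ for all but at most $|\Psi|/(kT)$ tests $\varphi\in\Psi$. Indeed, this was true just after $o$ was processed, and $R$ only grows. Since $|\Sigma|\le k$, all but at most $|\Psi|/T$ tests in $\Psi$ satisfy $\varphi(\Sigma)\subseteq\varphi(R)$. For these tests,
\[
W_\varphi(\varphi(R))\subseteq W_\varphi(\varphi(\Sigma))\subseteq\win_0(\Sigma)\enspace,
\]
and so they no longer certify $z$ in $R$. Neither do the tests outside $\Psi$, as they did not certify $z$ in a subset of $R$. Hence each pass divides the number of certifying tests by at least $T$. Because $T^r>|\Phi|$, none is left at the end, and the algorithm returns $1$.
\end{proof}

We can now derive both upper bounds.

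\begin{proof}[Proof of Theorems~\ref{thm:bip}(a) and~\ref{thm:gen}(a)]
Produce the options by Lemma~\ref{lem:tooptions}, and run $\textbf{scan-win}$ for all $z\in U$ in parallel. With the tests of Lemma~\ref{lem:testsbip} the runs store $O(r^2k^3p\,(2r)^{k/r})$ options in total. With those of Lemma~\ref{lem:testsgen} they store $O(rk^2(2kp)^{k/r})$ options. Each option takes $O(k\log(2kp))$ bits.

The set $\Psi$ is never written down. We remember which options were in $R$ at the start of the pass, and we enumerate $\Phi$ whenever a count is needed. A test, a counter and an index into $R$ each take $\poly(k,r,\log p)$ bits. In the bipartite case we also have to decide whether $z\in\win_0(\varphi(R))$. By Lemma~\ref{lem:positional} it suffices to try all subsets of at most $k$ options and to solve each of these small games by brute force, which again takes $\poly(k,r,\log p)$ bits.
\end{proof}

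Let us remark on the case in which player~$1$ only wants to reach a target. It is modeled by uniform options of priority $2$, together with a loop $(u,\{u\},1)$ at each target $u$. Player~$0$ wins from $z$ if and only if $z$ lies in a set $W\subseteq U$ without targets such that every option at a node of $W$ has a move into $W$. This gives an exact family of $2^k$ tests of width $2$, and so $O(rk^22^{k/r})$ stored options suffice.

\section{Lower Bounds on the Memory}
\label{sec:lower}

In the \emph{$L$-step pointer chasing problem}, Alice holds $f_A\colon[N]\to[N]$ and Bob holds $f_B\colon[N]\to[N]$. Let $f_t=f_A$ for odd $t$ and $f_t=f_B$ for even $t$. The pointers are $z_0=1$ and $z_t=f_t(z_{t-1})$, and the task is to compute the parity of $z_L$. We only use even values of $N$. The following bound of Mao, Yang, and Zhang sharpens results of Nisan and Wigderson~\cite{NW} and Yehudayoff~\cite{Yehudayoff}.

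\begin{theorem}[{\cite[Corollary~1.3]{MYZ}}]
\label{thm:pc}
Every randomized protocol for $L$-step pointer chasing that has $L-1$ rounds, in which Alice speaks first, and that errs with probability at most $1/3$ communicates $\Omega(N/L+L)$ bits.
\end{theorem}

From now on let $L=2r+1$.

\begin{lemma}
\label{lem:reduction}
Suppose that Alice and Bob can construct, without communication, sets $O_A$ and $O_B$ of options such that a fixed node $\rt$ lies in $\win_1(O_A\cup O_B)$ if and only if $z_L$ is odd. Then every randomized $r$-pass algorithm needs $\Omega(N/r^2)$ bits on the corresponding games of Lemma~\ref{lem:topieces}.
\end{lemma}

\begin{proof}
Put the fixed pieces and those of $O_A$ first in the stream, followed by those of $O_B$. Alice and Bob simulate an algorithm with $s$ bits of memory by sending its state back and forth $2r-1$ times. Bob appends the answer as one more message. This protocol has at most $L-1$ rounds and uses $O(rs)$ bits, so Theorem~\ref{thm:pc} applies.
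\end{proof}

Both constructions below use at most $k$ nodes of player~$1$. To get exactly $k$, we add nodes without options.

\subsection{General Parity Games}

Let $k\ge8$ and $p\ge k^2$, and set
\[
J=\left\lfloor\frac{k-1}{4}\right\rfloor,\qquad h=\left\lfloor\frac{\log p}{4}\right\rfloor,\qquad Q=2^h,\qquad D=4^h,\qquad\lambda=\left\lfloor\frac{Jh}{L}\right\rfloor,\qquad N=2^\lambda\enspace.
\]
Since $J\ge k/8$, $h\ge(\log p)/8$ and $L\le3r$, we have $N\ge p^{k/(192r)}/2$. We may assume $\lambda\ge1$, as the claimed bound is trivial otherwise.

Write $z_1,\ldots,z_L$ modulo $N$ with $\lambda$ bits each, most significant bit first. Concatenate these strings, and put zeros in front to get $Jh$ bits. Cut the result into $h$-bit \emph{words} $g_1,\ldots,g_J\in\{0,\ldots,Q-1\}$. Then $g_J$ has the parity of $z_L$. Bob \emph{owns} the positions of $z_t$ for even $t$, and Alice owns all other positions. The owner of a position can compute its bit from his or her function and the preceding $2\lambda$ bits.

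Let $d=\lceil2\lambda/h\rceil$. For $j\in[J+1]$, a \emph{context} for $j$ is a tuple $x$ of numbers $x_i\in\{0,\ldots,Q-1\}$, indexed by $\max\{1,j-d\}\le i<j$. It is \emph{true} if $x_i=g_i$ for all these $i$. Each word $i\in[J]$ has two \emph{registers}, numbered $2i-1$ and $2i$. Their \emph{values} are $g[2i-1]=g_i$ and $g[2i]=Q-1-g_i$. We define $x[2i-1]$ and $x[2i]$ from $x_i$ in the same way.

\begin{lemma}
\label{lem:crossing}
For every register $\rho$ of a word $j$ and every context $x$ for $j$ there are strictly increasing functions
\[
A_{\rho,x},B_{\rho,x}\colon\{0,\ldots,Q-1\}\to\{-D+1,\ldots,D-1\}
\]
such that $A_{\rho,x}$ depends only on $f_A$ and $B_{\rho,x}$ only on $f_B$. If $x$ is true, then $A_{\rho,x}(g[\rho])+B_{\rho,x}(g[\rho])=0$.
\end{lemma}

\begin{proof}
Let $y$ have the bits $y_1,\ldots,y_h$. Let $b_i$ be the bit that the owner of position $i$ of word $j$ would compute if the preceding bits were those of $x$, followed by $y_1,\ldots,y_{i-1}$. Let $a_i=1$ if this owner is Alice, and $a_i=0$ otherwise. Put
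\[
A(y)=\sum_{i=1}^h4^{h-i}(y_i-2a_ib_i),\qquad B(y)=\sum_{i=1}^h4^{h-i}\bigl(y_i-2(1-a_i)b_i\bigr)\enspace.
\]
Alice knows $A$, and Bob knows $B$. All coefficients of the powers of $4$ lie in $\{-2,-1,0,1\}$, so $|A(y)|,|B(y)|<D$. If $y<y'$ first differ at position $i$, then they have the same $b_1,\ldots,b_i$, and hence
\[
A(y')-A(y)\ge4^{h-i}-3\sum_{i'=i+1}^{h}4^{h-i'}=1\enspace.
\]
The same holds for $B$. If $x$ is true and $y=g_j$, then $b_i=y_i$ for all $i$, and so $A(y)+B(y)=0$. For $\rho=2j-1$ we take $A$ and $B$. For $\rho=2j$ we take $y\mapsto-A(Q-1-y)$ and $y\mapsto-B(Q-1-y)$.
\end{proof}

The game has two nodes $\alpha_\rho$ and $\beta_\rho$ for every register $\rho$, and a node $\rt$, which we regard as the only node of word $J+1$. These are $4J+1\le k$ nodes. A node of word $j$ \emph{reads} the registers of all words $i$ with $\max\{1,j-d\}\le i<j$. Let $c_\rho=4D+2Q(2J-\rho)$.

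For a register $\rho$ of word $j$, each of $\alpha_\rho$ and $\beta_\rho$ has one option for every context $x$ for $j$ and every \emph{claim} $y\in\{0,\ldots,Q-1\}$. This option consists of
\begin{itemize}
\item a \emph{read move} of priority $c_{\rho'}+2x[\rho']+1$ to each node of each register $\rho'$ that the node reads;
\item a \emph{report move} of priority $c_\rho+2y$ to each node that reads $\rho$; and
\item a \emph{partner move} to the other node of $\rho$. Its priority is $2(D+A_{\rho,x}(y))+1$ at $\alpha_\rho$, and $2(D-B_{\rho,x}(y))$ at $\beta_\rho$.
\end{itemize}
The node $\rt$ has one option for every context $x$ for $J+1$ in which $x_J$ is odd. This option has only the read moves.

Partner moves have priorities between $2$ and $4D-1$. Read moves into $\rho$ and report moves out of $\rho$ have priorities in the \emph{band} $\{c_\rho,\ldots,c_\rho+2Q-1\}$. The bands are disjoint and lie above the priorities of the partner moves, and smaller registers have higher bands. All priorities are less than $4D+4QJ\le k4^h\le k\sqrt p\le p$.

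\begin{lemma}
\label{lem:gengame}
Player~$1$ wins from $\rt$ if and only if $z_L$ is odd.
\end{lemma}

\begin{proof}
Suppose that $z_L$, and hence $g_J$, is odd. Player~$1$ always chooses the true context, and at register $\rho$ he claims $g[\rho]$. Consider a resulting play. If it eventually uses only partner moves, it alternates between the two nodes of one register. By Lemma~\ref{lem:crossing}, the odd priority on this cycle exceeds the even one by $1$, and player~$1$ wins.

Otherwise, let $\rho$ be the smallest register that is visited infinitely often. The play enters $\rho$ infinitely often from a larger register or from $\rt$, and hence by a read move of priority $c_\rho+2g[\rho]+1$. Every other move that is used infinitely often is a report move out of $\rho$, with priority $c_\rho+2g[\rho]$, or it has a priority below the band of $\rho$. So player~$1$ wins again.

Conversely, suppose that he wins from $\rt$, and take $\Sigma$ from Lemma~\ref{lem:positional}. Player~$0$ can reach every node from $\rt$ by read moves, unless player~$1$ gets stuck on the way. Hence $\Sigma$ has an option at every node, and on every cycle of two moves of $\Sigma$ the larger priority is odd. We show by induction on $j$ that, in $\Sigma$,
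\begin{enumerate}
\item[(i)] every node of word $j$ uses the true context, and
\item[(ii)] if $j\le J$, then in each register $\rho$ of word $j$ some node claims at least $g[\rho]$.
\end{enumerate}
Let a node $v$ of word $j$ use the context $x$, and let $\rho'$ be a register that it reads. By (ii), some node of $\rho'$ has a claim $y\ge g[\rho']$. The cycle between this node and $v$ has the priorities $c_{\rho'}+2x[\rho']+1$ and $c_{\rho'}+2y$. Thus $x[\rho']\ge y\ge g[\rho']$. For $\rho'=2i-1$ this says $x_i\ge g_i$, and for $\rho'=2i$ it says $x_i\le g_i$. This proves (i).

Now let $\rho$ be a register of word $j$, let $x$ be the true context, and let $y$ and $y'$ be the claims of $\alpha_\rho$ and $\beta_\rho$. The cycle of their partner moves gives $A_{\rho,x}(y)+B_{\rho,x}(y')\ge0$. By Lemma~\ref{lem:crossing}, this sum would be negative if both claims were less than $g[\rho]$. This proves (ii).

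For $j=J+1$, statement (i) says that $\rt$ has an option with the true context. Hence $g_J$ is odd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(b)]
Alice can construct the options at $\rt$ and at the nodes $\alpha_\rho$, and Bob can construct those at the nodes $\beta_\rho$. Lemmas~\ref{lem:reduction} and~\ref{lem:gengame} give the bound $\Omega(N/r^2)=\Omega(p^{k/(192r)}/r^2)$. There are at most $kQ^{d+1}\le kN^2Q^2$ options, and $N\le p^{k/r}$. So the game of Lemma~\ref{lem:topieces} has $p^{O(1+k/r)}$ nodes.
\end{proof}

\subsection{Bipartite Parity Games}

Let $m=4L+1=8r+5$ and $b=\lfloor k/(3m)\rfloor\ge1$. The elements of $[b]\times\mathbb Z_m$ are called \emph{cells}, and they form $b$ rows. A set $X$ of cells has \emph{level $t$} if it contains exactly $2t$ cells of every row. Its \emph{value} $\val(X)\in\mathbb Z_m^b$ has as its $i$-th entry the sum of all $a$ with $(i,a)\in X$.

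\begin{lemma}
\label{lem:write}
For every set $X$ of level $t<L$ and every $z\in\mathbb Z_m^b$ there is a set $\ext(X,z)\supseteq X$ of level $t+1$ and value~$z$.
\end{lemma}

\begin{proof}
In each row we need two distinct new cells with a prescribed sum. Since $m$ is odd, there are $(m-1)/2=2L$ pairs of distinct cells with this sum, and these pairs are disjoint. At most $2t<2L$ of them meet $X$.
\end{proof}

Fix such a map $\ext$. Let $N=m^b-1$, and identify $[N]$ with a subset of $\mathbb Z_m^b$ so that $1$ becomes the zero vector. Let $f_A$ and $f_B$ fix the one remaining vector. For $t\in[L]$ and a set $X$ of level $t-1$ put
\[
F_t(X)=\ext\bigl(X,f_t(\val(X))\bigr)\enspace.
\]
Let $X_0=\emptyset$ and $X_t=F_t(X_{t-1})$. Then $X_0\subseteq X_1\subseteq\cdots\subseteq X_L$, and $X_t$ has level $t$ and value $z_t$.

The game has a node $\rt$, \emph{clocks} $\gamma_1,\ldots,\gamma_L$, and two nodes $(c,0)$ and $(c,1)$ for every cell $c$. These are $2bm+L+1\le3bm\le k$ nodes. We write $\langle c,t\rangle$ for the node $(c,t\bmod2)$, and $\langle X,t\rangle=\{\langle c,t\rangle\mid c\in X\}$. Let $e_t=2(L-t+1)$, so that earlier steps have larger priorities. The options are
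\begin{itemize}
\item $(\rt,\langle X,L\rangle,1)$ for every set $X$ of level $L$ whose value is an odd element of $[N]$;
\item $\bigl(\langle c,t\rangle,\ \langle X,t-1\rangle\cup\{\gamma_t\},\ e_t\bigr)$ for every $t\in[L]$, every set $X$ of level $t-1$, and every $c\in F_t(X)$; and
\item $(\gamma_t,\{\rt\},e_t+1)$ for every $t\in[L]$.
\end{itemize}
An option of the second kind is said to have \emph{time} $t$ and \emph{premise} $X$. All options are uniform, and the largest priority is $2L+1=4r+3$.

\begin{lemma}
\label{lem:bipgame}
Player~$1$ wins from $\rt$ if and only if $z_L$ is odd.
\end{lemma}

\begin{proof}
A \emph{round} is the part of a play between two consecutive visits to $\rt$. A player wins if every round ends and has a largest priority of this player's parity.

Suppose that $z_L$ is odd. At $\rt$, player~$1$ chooses $X_L$. At a node $(c,i)$ he takes the least $t\in[L]$ with $t\equiv i\pmod 2$ and $c\in X_t$, and he chooses the option with time $t$ and premise $X_{t-1}$. Such a $t$ exists at every node of $\langle X_L,L\rangle$. After an option with time $t$, the play moves to $\gamma_t$ or to a node $\langle c',t-1\rangle$ with $c'\in X_{t-1}$. In the latter case $t\ge2$, and his next option exists and has time at most $t-1$. So the times decrease until the play reaches a clock $\gamma_t$. The largest priority of the round is then $e_t+1$, which is odd.

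Suppose that $z_L$ is even. Player~$0$ keeps a number $\tau\in[L]$ and ensures the following whenever the play is at the node of a cell:
\begin{quote}
The node is $\langle c,\tau\rangle$ with $c\notin X_\tau$. If $\tau<L$, then the priority $e_{\tau+1}$ has been seen in the current round.
\end{quote}
At $\rt$, player~$1$ has to choose a set $X\ne X_L$. As both sets have the same size, she can move to $\langle c,L\rangle$ with $c\in X\setminus X_L$ and set $\tau=L$. Now let the play be at $\langle c,\tau\rangle$. If player~$1$ has no option there, he loses. Otherwise let him choose one with time $t$ and premise $X$. Then $t\equiv\tau\pmod2$ and $c\in F_t(X)$.

If $t\le\tau$, then $c\notin X_t=F_t(X_{t-1})$, because $X_t\subseteq X_\tau$. Hence $X\ne X_{t-1}$, and in particular $t\ge2$. She moves to $\langle c',t-1\rangle$ for some $c'\in X\setminus X_{t-1}$ and sets $\tau=t-1$. The priority $e_t$ is seen, so the invariant is maintained. Since $\tau$ decreases, this case occurs fewer than $L$ times in a round.

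If $t>\tau$, then $t\ge\tau+2$ and $\tau<L$. She moves to $\gamma_t$, which ends the round. The only odd priorities of the round are $1$ and $e_t+1\le e_{\tau+1}-1$, while $e_{\tau+1}$ has been seen. So the largest priority of the round is even.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bip}(b)]
The options with time $t$ depend only on $f_t$, and all other options are fixed. Hence Bob can construct those with even time, and Alice can construct the rest. Lemmas~\ref{lem:reduction} and~\ref{lem:bipgame} give the bound $\Omega(m^b/r^2)$. There are at most $2^k$ sets of cells, so the bipartite game of Lemma~\ref{lem:topieces} has $2^{O(k)}$ nodes.
\end{proof}

\section{Analysis of the Number of Passes}
\label{sec:passes}

It remains to derive the two corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:bip}]
The upper bound is Theorem~\ref{thm:bip}(a) with $r=k$. The games of Theorem~\ref{thm:bip}(b) have priorities at most $k$ and $\log n=O(k)$. On them, an algorithm with polynomial memory uses $O(k^a)$ bits for some constant $a$. Fix $\varepsilon>0$ with $1/(25\varepsilon)-3>a$. For large $k$ and $r=\lfloor\varepsilon k\rfloor$, Theorem~\ref{thm:bip}(b) requires $\Omega\bigl((\varepsilon k)^{1/(25\varepsilon)-3}\bigr)$ bits. Hence the algorithm makes more than $\varepsilon k$ passes for all large $k$.
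\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
For the upper bound, apply Theorem~\ref{thm:gen}(a) with $p=n$ and $r=\lceil2k\log(2kn)/\log s\rceil$. Then $r=O(k\log n/\log s)$ and $(2kp)^{k/r}\le\sqrt s$. If $C$ is large enough, the polynomial factor is at most $\sqrt s$ as well.

For the lower bound, let $a\ge1$ be a constant such that the games of Theorem~\ref{thm:gen}(b) have at most $p^a$ nodes whenever $r\ge k$. Put $p=\lfloor n^{1/a}\rfloor$ and $r=\lfloor k\log p/(384\log s)\rfloor$. If $C$ is large enough, then $p\ge s^{384}\ge k^2$, and so $r\ge k$ and $r=\Theta(k\log n/\log s)$. By Theorem~\ref{thm:gen}(b), an $r$-pass algorithm needs $\Omega(s^2/r^2)$ bits. For large $C$ this exceeds $s$, because $r\le k\log n$ and $s\ge(k\log n)^C$.
\end{proof}

\end{document}
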